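# Small Decision Networks Cannot Approximate Spanning Trees or Minimum Cuts

Claude

*Autonomous unpublished manuscript*

### Lower Bounds for Networks of Automata, Markov Decision Processes and Input-Convex Neural Networks

**Abstract.** This paper asks which sub-graph problems can be represented, even approximately, by a network of automata with random and simultaneous activation. The model allows arbitrary nonnegative coefficients, unbounded depth and cycles. It contains Markov decision processes and input-convex neural networks. A general lower bound on the size of such networks is proved and applied to three problems on $n$ vertices. For the minimum spanning tree, networks of size $2^{n^{1-\delta}}$ lose a factor $\Omega(\log n)$, and this is tight. For the minimum arborescence and the minimum $s$–$t$ cut, factor $r$ requires size $\exp(\Omega(n/(r^2\log^5 n)))$. All three problems have polynomial-size linear programs and ReLU networks, and their decision versions have polynomial-size monotone circuits. The proof rearranges the flow of the network at each node and controls the cost with a frequent-items summary.

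## 1 Introduction

A learning automaton adjusts a probability distribution on its actions in response to a random environment [18]. In distributed learning automata (DLA), the action of one automaton determines the next one to be activated. This rule suits the stochastic shortest path problem [3]. To treat spanning trees and other sub-graphs, Mollakhalili Meybodi and Meybodi [17] introduced extended DLA (eDLA), in which a possibly random rule chooses the next automaton from the activity levels of all automata.

The extension adds two resources: random activation, and a shared state with exponentially many values. We ask whether the second is necessary. The question comes before any analysis of learning, because no reinforcement scheme can do better than the best policy of its network. That policy has an expected weight computed by minima and nonnegative linear combinations. The same operations define Markov decision processes (MDPs) and, up to sign, input-convex neural networks (ICNNs) [2].

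Exact computation has been studied for a long time. Circuits with $\min$ and $+$ gates need size $2^{\Omega(n)}$ for arborescences [10] and $2^{\Omega(\sqrt n)}$ for undirected spanning trees [11]. The closest earlier work is that of Hertrich and Stargalla [8]. They allow multiplication by positive constants and prove a $2^{\Omega(n)}$ bound for exact computation of optimal arborescences by acyclic circuits, and hence by ICNNs.

For approximation, two general methods are available. One reduces to the monotone Boolean complexity of the decision problem [12], and the other to extension complexity [6]. Neither gives a superpolynomial bound for spanning trees, arborescences or minimum cuts. Their decision versions are reachability questions, and they have small linear programs (see [14] for trees). Unrestricted ReLU networks of polynomial size compute all three exactly [5, 7].

We prove the following bounds for networks of size $S$ and approximation factor $r$. The constants $c,C>0$ are absolute.

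| Problem | Lower bound on $\ln S$ | Best factor at polynomial size |
|---|---|---|
| Minimum spanning tree | $n/(2^{Cr}\ln n)$ | $\Theta(\log n)$ |
| Minimum arborescence | $cn/(r^2\ln^5 n)$ | $\Omega(\sqrt n/\log^3 n)$ |
| Minimum cut (maximum flow) | $cn/(r^2\ln^5 n)$ | $\Omega(\sqrt n/\log^3 n)$ |

The main difficulty comes from averaging. A network may pay for an edge in arbitrarily many tiny instalments, and no single run need produce a feasible sub-graph. The usual step of cutting a solution into a few pieces, each assigned to a gate, is therefore unavailable. We replace it by an exact rearrangement of flow, so that no error accumulates with depth.

Section 2 gives the background, and Section 3 defines decision networks. Section 4 proves the general lower bound. Section 5 applies it to the three problems, and Section 6 concludes.

## 2 Stochastic Graphs, DLA and Input-Convex Networks

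### 2.1 Stochastic Graph:

The edges $e\in E$ have nonnegative random weights with means $w_e$. The expected weight of $T\subseteq E$ is $w(T)=\sum_{e\in T}w_e$. A *problem* is a family of feasible subsets of $E$, and $\mathrm{OPT}(w)$ is the least weight of a feasible set. We consider three problems on $n\ge3$ vertices.

- **MST:** the spanning trees of the complete graph.
- **ARB:** the spanning arborescences of the complete digraph, directed away from a fixed root.
- **CUT:** the cuts of the complete undirected graph that separate two fixed vertices.

A *barrier* is a subset of $E$ that meets every feasible set. A function $F$ *approximates the problem within* $r\ge1$ if
$$\mathrm{OPT}(w)\le F(w)\le r\,\mathrm{OPT}(w)\qquad\text{for all }w\in\mathbb R_+^E. \tag{1}$$

### 2.2 DLA and Markov Decision Processes:

Consider a finite MDP whose transition probabilities do not depend on $w$ and whose action costs are nonnegative linear forms in $w$. Its *value* is the least expected total cost of a stationary randomized policy that stops almost surely. Its *size* is the number of state–action pairs.

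A DLA is the case of deterministic transitions, with one state per automaton. An eDLA is also such a process, whose state records the activity levels and the disabled actions. We allow the policy to depend on the whole state.

### 2.3 Input-Convex Neural Networks:

A maxout ICNN [2, 6] is an acyclic network whose neurons take the maximum of two expressions. Each expression is an affine function of $w$ plus a nonnegative combination of earlier neurons. This includes ReLU activations. Since $\mathrm{OPT}$ is concave, we change signs and write the neurons as
$$f_z=\min_{i=1,2}\Big(\sum_{z'\text{ earlier}}\lambda^i_{zz'}f_{z'}+\langle c_z^i,w\rangle+b_z^i\Big),\qquad \lambda^i_{zz'}\ge0. \tag{2}$$
The weights $c_z^i$ and biases $b_z^i$ may have either sign. The *size* is the number of neurons.

## 3 Decision Networks

A *decision network* is a finite directed graph, possibly with cycles, that has a distinguished root. We call its arcs *links*. There are four kinds of nodes:

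- one *edge node* for each $e\in E$, with no outgoing links;
- a *stop node*, with no outgoing links;
- *choice nodes*, with two outgoing links;
- *mixing nodes*, with two outgoing links that carry fixed coefficients $\lambda,\lambda'\ge0$.

Choice and mixing nodes are called *inner*. A mixing node models random activation when $\lambda+\lambda'=1$, and simultaneous activation when $\lambda=\lambda'=1$. The *size* $S$ is the number of nodes.

**Routing.** A routing assigns a nonnegative flow to each link. Let $\rho_z$ be the flow entering $z$, plus $1$ if $z$ is the root. The outgoing flows must sum to $\rho_z$ at a choice node. At a mixing node they must equal $\lambda\rho_z$ and $\lambda'\rho_z$. We assume that a routing exists. The *value* of the network is
$$F(w)=\min_\rho\sum_{e\in E}\rho_ew_e .$$
In an acyclic network, backward induction computes $F$ by taking a minimum at each choice node and a linear combination at each mixing node.

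**Reduced routing.** For a link $a$ leaving $z$, let $\kappa(a)$ be its flow divided by $\rho_z$, with $\kappa(a)=0$ if $\rho_z=0$. The weight of a walk is the product of $\kappa$ along it. By induction on length, the total weight of the walks from the root to $z$ is at most $\rho_z$. These totals again form a routing. We call a routing *reduced* if it equals its walk totals. Every routing can thus be reduced without increasing any $\rho_e$.

**Example.** For $i=2,\dots,n$ in turn, walk from vertex $i$ until a vertex with a smaller index is reached. This is a DLA with states $(i,v)$, and it gives a decision network of size $O(n^3)$. Its value is $\sum_i d_i$, where $d_i=\min_{j<i}\mathrm{dist}_w(i,j)$. The walks connect all vertices, so the value is at least the MST weight.

Let $d_{(j)}$ be the $j$-th largest $d_i$. Vertex $1$ and the $j$ vertices with the largest $d_i$ are pairwise at distance at least $d_{(j)}$. Doubling an optimal tree gives a tour through them, so $(j+1)d_{(j)}\le2\,\mathrm{OPT}$. Hence the network approximates MST within $2\ln n$. This is the greedy bound of Imase and Waxman [9].

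### 3.1 Simulating the other models:

**Proposition 1.** *If an MDP or an ICNN of size $M$ satisfies (1), then so does a decision network of size $O((M+|E|)^2)$. For an ICNN it suffices that (1) holds on $[0,1]^E$.*

*Proof.* For an MDP, replace each state by a tree of choice nodes. Replace each action by a tree of mixing nodes. This tree feeds the next states with their transition probabilities and the edge nodes with their cost coefficients. The expected visit counts of a stopping policy form a routing. Conversely, a reduced routing consists of the visit counts of a stopping policy.

For an ICNN, replace every $f_z(w)$ by $\lim_{t\downarrow0}(f_z(tw)-f_z(0))/t$. This removes the biases and discards any branch of (2) that is not minimal at $0$. The output vanishes at $0$ and $\mathrm{OPT}$ is homogeneous, so (1) now holds on all of $\mathbb R_+^E$.

Negative weights are removed as in [6, Proposition 3.2]. Put $\tilde f_z(w)=f_z(w)-\sum_e f_z(\mathbf 1_e)w_e$. These functions satisfy (2) with new vectors $\tilde c_z^i$ and no biases. Evaluating at $\mathbf 1_e$ gives $\min_i\tilde c_z^i(e)=0$, so the new vectors are nonnegative. The output is $\tilde F+\sum_eF(\mathbf 1_e)w_e$, and $F(\mathbf 1_e)\ge0$ by (1). Expanding all sums into mixing nodes gives the network. ∎

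## 4 Size of Approximating Decision Networks:

We use the following notation throughout this section. Let $\nu$ be a distribution on a set $\mathcal U$ of barriers. Let $T$ be a random feasible set with law $P$. Each $T$ has a specified subset $H(T)\subseteq T$ of a fixed size $h\ge16$.

- A barrier $U$ *fits* $T$ if $U\cap T\subseteq H(T)$ and $|U\cap T|\le2$. A tuple of barriers fits $T$ if all its coordinates do.
- A set $A\subseteq H(T)$ is *small* if $|A|\le h/8$.
- $G(T,A)$ is the set of barriers in $\mathcal U$ that fit $T$ and are disjoint from $A$.
- $T$ *blocks* $\mathcal C\subseteq\mathcal U$ if $G(T,A)\cap\mathcal C=\emptyset$ for some small $A$.

For positive integers $s,m$, these data form an *$(s,m)$-test* if two conditions hold.

**(T1)** If $\nu(\mathcal C)\ge1/s$, then $P(T\text{ blocks }\mathcal C)\le(2|\mathcal U|)^{-40m}$.

**(T2)** There is a joint law $Q(T,J)$, with first marginal $P$, under which $J\in\mathcal U^m$ fits $T$. Its second marginal satisfies $Q(J)\le\exp(m/s)\,\nu^m(J)$ for every $J$.

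**Theorem 1.** *If a problem has an $(s,m)$-test, then every decision network that approximates it within $r\le s/2400$ has size $S\ge2^{m/s}/s$.*

*Proof.* Suppose that $S<2^{m/s}/s$. Then $m>s\ge2400$. Put $q=\lceil30m/s\rceil$, so that $q\le31m/s\le m$.

The proof has four stages. The first shows that a tuple with many coordinates meeting a small set can almost always be changed into an earlier tuple, in any given order. The second splits the payments of a routing into layers supported on small sets. The third sends pairs $(T,J)$ through the network and exchanges their partners, so that $J$ mostly avoids those sets. The fourth shows that the resulting routings pay too little on the barriers.

**Stage 1: repairs.** Let $J=(U_1,\dots,U_m)$ fit $T$, and let $A$ be small. Coordinate $i$ is *hit* if $U_i\cap A\neq\emptyset$. A *repair* of $J$ for $(T,A)$ replaces one or more hit coordinates by members of $G(T,A)$. A repair still fits $T$ and has fewer hits. A repair of a repair is a repair of the original tuple.

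**Lemma 1.** *Let $\mathcal W$ be a set of values of $T$, each with a small set $A(T)$, and suppose $P(\mathcal W)>(2|\mathcal U|)^{N-40m}$. Draw $N$ independent barriers from $\nu$. With probability at least $(1-1/s)^N$, there is one $T\in\mathcal W$ for which they all lie in $G(T,A(T))$.*

*Proof.* We use induction on $N$. The case $N=0$ is trivial. For $N\ge1$ put
$$\mathcal W_U=\{T\in\mathcal W:U\in G(T,A(T))\},\qquad \mathcal C=\Big\{U:P(\mathcal W_U)<\frac{P(\mathcal W)}{2|\mathcal U|}\Big\}.$$
Every $T\in\mathcal W$ outside $\bigcup_{U\in\mathcal C}\mathcal W_U$ blocks $\mathcal C$. These $T$ have probability at least $P(\mathcal W)/2>(2|\mathcal U|)^{-40m}$. By (T1), $\nu(\mathcal C)<1/s$. If the first barrier $U$ lies outside $\mathcal C$, the induction hypothesis applies to $\mathcal W_U$. ∎

**Lemma 2.** *For every linear order $\prec$ on $\mathcal U^m$ there are sets $\mathcal B\subseteq\mathcal U^m$ and $\mathcal T$, with*
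$$\nu^m(\mathcal B)\le4^{-q},\qquad P(\mathcal T)\le2^{-8m},$$
*that have the following property. If $J$ fits $T$, a small set $A$ hits at least $q$ coordinates, and $J$ precedes all its repairs for $(T,A)$, then $J\in\mathcal B$ or $T\in\mathcal T$.*

*Proof.* Let $I\subseteq[m]$ have size $q$. Call $T$ a *witness* for $(I,J)$ if some small $A$ satisfies both of the following:

- $A$ meets $U_i$ for every $i\in I$;
- $J$ precedes every tuple obtained by replacing one or more coordinates in $I$ by members of $G(T,A)$.

Call $J$ *$I$-heavy* if its witnesses have probability greater than $(2|\mathcal U|)^{-9m}$. Let $\mathcal B$ consist of the tuples that are $I$-heavy for some $I$. Let $\mathcal T$ consist of the witnesses of all pairs $(I,J)$ in which $J$ is not $I$-heavy. The stated property holds by construction. There are at most $(2|\mathcal U|)^m$ pairs $(I,J)$, so $P(\mathcal T)\le2^{-8m}$.

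We bound $\nu^m(\mathcal B)$ by counting disjoint events, as in the usual proof of Bollobás's set-pair inequality [4]. Fix $I$. Draw independently from $\nu$ one barrier for each coordinate outside $I$, and $s$ barriers for each coordinate in $I$. Each selection $\sigma\in[s]^I$ gives a tuple $J_\sigma$ with law $\nu^m$. The events
$$\mathcal E_\sigma=\{J_\sigma\prec J_{\sigma'}\text{ for all }\sigma'\ne\sigma\}$$
are pairwise disjoint.

Condition on an $I$-heavy value of $J_\sigma$, and apply Lemma 1 to its witnesses with $N=(s-1)q\le31m$. With probability at least $(1-1/s)^{(s-1)q}\ge\mathrm e^{-q}$, all unselected barriers lie in $G(T,A)$ for one witness. In that case $\mathcal E_\sigma$ occurs. Summing over $\sigma$ shows that the $I$-heavy tuples have measure at most $(\mathrm e/s)^q$. Therefore
$$\nu^m(\mathcal B)\le\binom mq\Big(\frac{\mathrm e}s\Big)^q\le\Big(\frac{\mathrm e^2m}{qs}\Big)^q\le4^{-q}.\qquad∎$$

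**Stage 2: layers.** Add a new root $o$ with no incoming links. It is a mixing node that feeds the old root with coefficient $1$ and the stop node with coefficient $0$. The value is unchanged, and there are at most $S$ inner nodes.

The next lemma runs the Misra–Gries summary [16] on the network, using the merging rule of [1].

**Lemma 3.** *For each $T$ there is a reduced routing with $\rho_e\le r$ for $e\in T$ and $\rho_e=0$ for $e\notin T$. There are also vectors $g_z\in\mathbb R_+^E$ and, for inner nodes $z$, numbers $\eta_z\ge0$ and small sets $A_z$ with the properties below. Here $g_z^+=\sum_{a:z\to z'}\kappa(a)g_{z'}$.*

1. *$g_e=\mathbf 1_e$ for $e\in H(T)$. At the other edge nodes, at the stop node and at $o$, we have $g_z=0$.*
2. *At every inner node, $g_z$ is supported on $A_z$ and $0\le g_z^+-g_z\le\eta_z\mathbf 1_{A_z}$.*
3. *$\sum_{z\text{ inner}}\rho_z\eta_z\le17r$.*

*Proof.* The vectors that dominate $(\rho_e)_{e\in E}$ for some routing form an upward closed polyhedron. If $r\mathbf 1_T$ were outside it, a separating hyperplane would give $w\ge0$ with $F(w)>r\,w(T)$. This contradicts (1). So the required routing exists, and we take it to be reduced.

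Let $x_z(e)$ be the total weight of the walks from $z$ to $e$ if $e\in H(T)$, and let $x_z(e)=0$ otherwise. These sums are finite. Indeed, if $\rho_z>0$ then a walk of positive weight leads from $o$ to $z$, and if $\rho_z=0$ then $\kappa$ vanishes on the links leaving $z$. At inner nodes, $x_z=\sum_{a:z\to z'}\kappa(a)x_{z'}$.

Put $k=\lfloor h/16\rfloor\ge1$. For $g\ge0$, let $\eta(g)$ be its $(k+1)$-st largest entry, and let $\mathrm{sh}(g)=(g-\eta(g)\mathbf 1)_+$. This map is continuous. Its values have at most $k$ nonzero entries, and
$$\|g\|_1-\|\mathrm{sh}(g)\|_1\ge(k+1)\eta(g). \tag{3}$$

Fix the vectors prescribed in property 1. On the remaining nodes, the map $(g_z)\mapsto(\mathrm{sh}(g_z^+))$ sends the box $0\le g_z\le x_z$ into itself. By Brouwer's theorem it has a fixed point. Let $A_z$ be the support of $g_z^+$, which has size at most $2k\le h/8$. Put $\eta_z=\eta(g_z^+)$ for $z\ne o$, and put $\eta_o=r$. Since $g_o^+(e)\le x_o(e)\le\rho_e\le r$, property 2 holds at every inner node.

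The flow equations give $\sum_z\rho_z\|g_z\|_1=\sum_{z\text{ inner}}\rho_z\|g_z^+\|_1$. Hence
$$\sum_{z\text{ inner}}\rho_z\big(\|g_z^+\|_1-\|g_z\|_1\big)=\sum_{e\in H(T)}\rho_e\le rh.$$
By (3), the nodes other than $o$ contribute at most $rh/(k+1)\le16r$ to the sum in property 3. The node $o$ contributes $r$. ∎

From now on, a superscript $T$ marks the objects given by Lemma 3.

**Stage 3: exchanging partners.** An *array* is a nonnegative function on the pairs $(T,J)$ such that $J$ fits $T$ and $Q(J)>0$. At an inner node $z$, hits and repairs refer to $(T,A_z^T)$.

An array $y'$ is a *rearrangement* of $y$ at $z$ if two conditions hold. It is obtained by moving mass from pairs $(T,J)$ to pairs $(T,J')$ with $J'$ a repair of $J$. It also has the same $J$-marginal as $y$. The $T$-marginal is preserved automatically.

The *cap* of $y'$ at $z$ is the array
$$y''(T,J)=y'(T,J)\cdot\frac{34r\,Q(J)}{\max\big\{34r\,Q(J),\ \sum_{T'}y'(T',J)\eta_z^{T'}\big\}}. \tag{4}$$

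**Lemma 4.** *There are arrays $y_z$ for all nodes, and rearrangements $y_z'$ of $y_z$ with caps $y_z''$ for all inner nodes, such that*
$$y_z(T,J)=\mathbf 1[z=o]\,Q(T,J)+\sum_{a:p\to z}\kappa^T(a)\,y''_p(T,J), \tag{5}$$
$$\sum_Jy_z(T,J)\le P(T)\rho_z^T. \tag{6}$$
*Moreover, each inner node $z$ has a linear order $\prec_z$ on $\mathcal U^m$ such that, whenever $y_z'(T,J)>0$, the tuple $J$ precedes all its repairs for $(T,A_z^T)$.*

*Proof.* Let $R_z(y)$ be the set of rearrangements of $y$ at $z$ that minimize the total number of hits, weighted by mass. This is a bounded linear program in the amounts moved, with $y$ on the right-hand side. It is feasible because we may move nothing. Its optimal value is continuous in $y$. Thus $R_z$ has nonempty convex values and a closed graph.

Let $K$ be the compact convex set of families of arrays, indexed by the inner nodes, that satisfy (6). For $y'\in K$, let $\Phi(y')$ be the family defined by (4) and the right-hand side of (5). The map $\Phi$ is continuous. It sends $K$ into $K$, because $y''\le y'$ and each $\rho^T$ is a routing. By Kakutani's theorem, the correspondence
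$$(y,y')\mapsto\{\Phi(y')\}\times\prod_zR_z(y_z)$$
has a fixed point in $K\times K$. Define $y_z$ at the remaining nodes by (5). Then (6) holds there too.

Fix an inner node $z$. Draw an arrow $J\to J'$ if there is a $T$ such that $y_z'(T,J)>0$ and $J'$ is a repair of $J$ for $(T,A_z^T)$. Suppose the arrows contain a directed cycle. Move the same small mass along each of its arrows, keeping the corresponding $T$. Both marginals are preserved, and the result is still a rearrangement of $y_z$. It has fewer hits, which is a contradiction. So the arrows are acyclic, and we take $\prec_z$ to be a topological order. ∎

**Stage 4: comparing costs.** For a function $\psi(T,J)$, write $\langle y,\psi\rangle=\sum_{T,J}y(T,J)\psi(T,J)$. Put $\chi_J=\sum_{i=1}^m\mathbf 1_{U_i}$, and define
$$W=\sum_{e\in E}\sum_{T,J}y_e(T,J)\chi_J(e).$$

We first bound $W$ from below. By (6) and Lemma 3, every set $\mathcal T$ satisfies
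$$\sum_{z\text{ inner}}\langle y_z'',\eta_z\mathbf 1[T\in\mathcal T]\rangle\le17r\,P(\mathcal T). \tag{7}$$
Call $J$ *capped* if the factor in (4) is less than $1$ at some node. At that node, $\sum_Ty_z''(T,J)\eta_z^T=34r\,Q(J)$. Applying (7) to the set of all $T$ shows that the capped tuples have $Q$-measure at most $1/2$.

Suppose $Q(J)>0$ and $J$ is not capped. Give each link $a$ leaving $z$ the flow
$$\frac1{Q(J)}\sum_T\kappa^T(a)\,y_z''(T,J).$$
This is a routing. To see this, note that $y_z''$ and $y_z$ give $J$ the same total mass. Every $T$ with mass at $z$ has $\rho_z^T>0$. Its coefficients $\kappa^T$ therefore sum to $1$ at a choice node and equal $\lambda,\lambda'$ at a mixing node.

Each $U_i$ is a barrier, so $F(\chi_J)\ge\mathrm{OPT}(\chi_J)\ge m$. The routing just defined thus costs at least $m$ under the weights $\chi_J$. Summing over the uncapped tuples gives
$$W\ge m/2. \tag{8}$$

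We now bound $W$ from above. Put $\psi_z=g_z^T\cdot\chi_J$ and $\psi_z^+=(g_z^T)^+\cdot\chi_J$, where $(g_z^T)^+$ is the vector $g_z^+$ of Lemma 3. If $y_e(T,J)\chi_J(e)>0$, then $e\in T$ by (6), and $e\in H(T)$ because $J$ fits $T$. So $W=\sum_e\langle y_e,\psi_e\rangle$. Multiplying (5) by $\psi_z$, summing, and using $\psi_o=0$ gives
$$W=\sum_{z\text{ inner}}\big(\langle y_z'',\psi_z^+\rangle-\langle y_z,\psi_z\rangle\big).$$

A repair inserts only barriers that are disjoint from the support of $g_z^T$. Hence $\langle y_z'',\psi_z\rangle\le\langle y_z',\psi_z\rangle\le\langle y_z,\psi_z\rangle$. Also, each hit coordinate meets $A_z^T$ in at most two edges. Writing $\mathrm{hit}_z(T,J)$ for the number of hits, we obtain
$$W\le\sum_{z\text{ inner}}\langle y_z'',\psi_z^+-\psi_z\rangle\le2\sum_{z\text{ inner}}\langle y_z'',\eta_z\,\mathrm{hit}_z\rangle. \tag{9}$$

Apply Lemma 2 to each $\prec_z$, obtaining $\mathcal B_z$ and $\mathcal T_z$. Put $\mathcal T=\bigcup_z\mathcal T_z$. Our assumption on $S$ and (T2) give
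$$P(\mathcal T)\le S\,2^{-8m}\le\frac1s,\qquad\sum_zQ(\mathcal B_z)\le S\exp(m/s)\,4^{-q}\le\frac1s .$$
On the support of $y_z''$, Lemmas 2 and 4 give
$$\mathrm{hit}_z\le q+m\,\mathbf 1[T\in\mathcal T]+m\,\mathbf 1[J\in\mathcal B_z].$$
We bound the first two terms by (7) and the third by the cap (4). Then (9) yields
$$W\le2\Big(17rq+\frac{17rm}s+\frac{34rm}s\Big)\le\frac{1156\,rm}s<\frac m2 .$$
This contradicts (8) and proves Theorem 1. ∎

## 5 Spanning Trees, Arborescences and Cuts:

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. A decision network of size $S$ that approximates MST within $r$ satisfies*
$$\ln S\ge\frac n{2^{Cr}\ln n}.$$
*One that approximates ARB or CUT within $r$ satisfies*
$$\ln S\ge\frac{cn}{r^2\ln^5n}.$$

*Proof.* We construct a test for each problem and then apply Theorem 1.

All three constructions obtain (T2) from the same observation. Suppose that $m$ vertex sets are drawn independently, and that each meets the earlier ones with probability at most $1/(2s)$, whatever they are. Conditioning on pairwise disjointness then multiplies probabilities by at most
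$$(1-1/(2s))^{-m}\le\exp(m/s). \tag{10}$$

**Lemma 5.** *Let $L=12s$, $\ell=4^L$ and $m=\lfloor n/(10^5\ell^3\ln n)\rfloor$. If $m\ge1$, then MST has an $(s,m)$-test.*

*Proof.* Identify a set of at most $\ell$ vertices with the barrier formed by the edges leaving it. To sample from $\nu$, choose $j\in[L]$ uniformly and then a uniform set of $4^j$ vertices.

Arrange the vertices on a cycle by a uniform permutation, and delete the last cycle edge. Let $T=H(T)$ be the resulting path. Every cyclic interval in $\mathcal U$ fits $T$.

For (T2), choose $m$ sizes independently as in $\nu$, and take intervals of those sizes in $m$ fixed disjoint stretches of length $\ell$. Given the sizes, they are uniform disjoint sets. Since $m\ell^2/n\le1/(2s)$, (10) applies.

For (T1), fix $\mathcal C$ with $\nu(\mathcal C)\ge1/s$. Let $p_j$ be its density among the sets of size $4^j$. Then $D=\sum_jp_j\ge12$. Let $\tau$ be the least size of a set of cycle edges that contains a boundary edge of every interval in $\mathcal C$. If $T$ blocks $\mathcal C$, then $\tau\le n/8$.

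Let $Y_j$ indicate that the interval of length $4^j$ starting at a fixed position belongs to $\mathcal C$. We claim that
$$\operatorname{Cov}(Y_j,Y_{j'})\le2^{-|j-j'|}\sqrt{p_jp_{j'}}. \tag{11}$$
This is clear for $j=j'$. For $j<j'$, split the longer interval into $t=4^{j'-j}$ blocks of length $4^j$, and let $\bar Y$ be the fraction of blocks in $\mathcal C$. By symmetry, $\operatorname{Cov}(Y_j,Y_{j'})=\operatorname{Cov}(\bar Y,Y_{j'})$. Two blocks are distributed as independent sets conditioned to be disjoint. Since $n\ge2\ell^2$, both lie in $\mathcal C$ with probability at most
$$\frac{p_j^2}{1-16^j/n}\le p_j^2\Big(1+\frac1t\Big).$$
Thus $\operatorname{Var}\bar Y\le p_j(1-p_j)/t+p_j^2/t=p_j/t$. The Cauchy–Schwarz inequality gives (11).

It follows that $\operatorname{Var}\sum_jY_j\le3D$. Let $X_i$ count the intervals in $\mathcal C$ that have cycle edge $i$ as a boundary edge. It is a sum of two variables distributed as $\sum_jY_j$, so $\mathbb EX_i=2D$ and $\operatorname{Var}X_i\le12D$.

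Sum the inequality $X_i\le3D+(X_i-2D)^2/(4D)$ over a set of edges attaining $\tau$. The number of intervals in $\mathcal C$ is then at most
$$3D\tau+\sum_{i=1}^n\frac{(X_i-2D)^2}{4D}.$$
Taking expectations gives $nD\le3D\,\mathbb E\tau+3n$. Hence $\mathbb E\tau\ge n/4$.

A transposition changes at most $2\sum_j4^j\le3\ell$ intervals, so it changes $\tau$ by at most $3\ell$. Expose the permutation one position at a time. Azuma's inequality gives
$$\Pr(\tau\le n/8)\le\exp\big(-n/(1152\,\ell^2)\big).$$
Since $\ln(2|\mathcal U|)\le2\ell\ln n$, this proves (T1). ∎

For the other two problems, put
$$u=1+\lceil32\ln(2s)\rceil,\qquad m=\Big\lfloor\frac{c_0n}{su^4\ln n}\Big\rfloor, \tag{12}$$
where $c_0>0$ is a sufficiently small absolute constant. If $m\ge1$, then $n\ge su^4\ln n/c_0$. Both constructions have $|\mathcal U|\le n^u$. For (T1) it therefore suffices to bound the blocking probability by
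$$\exp\big(-80c_0n/(su^3)\big). \tag{13}$$

**Lemma 6.** *If $m\ge1$ in (12), then ARB has an $(s,m)$-test.*

*Proof.* Identify a set of $u$ non-root vertices with the barrier formed by the arcs entering it. Let $\nu$ be uniform on these sets.

Put $t=32s$. Cut a uniform permutation of the non-root vertices into
$$h=\Big\lfloor\frac{n-1}{1+t(u-1)}\Big\rfloor=\Theta\Big(\frac n{su}\Big)$$
blocks. Each block consists of a *hub* and $t$ groups of $u-1$ leaves. The arborescence $T$ joins the root to the hubs and to the leftover vertices, and joins each hub to its leaves. Let $H(T)$ consist of the arcs from the root to the hubs.

A hub together with one of its groups fits $T$, because the only arc of $T$ entering this set is the arc into the hub. Take one such set from each of the first $m\le h$ blocks. Since $mu^2/(n-1)\le1/(2s)$, (10) gives (T2).

Fix $\mathcal C$ with $\nu(\mathcal C)\ge1/s$, and put $p(v)=\nu(\mathcal C\mid v\in U)$. Let $B$ be the set of non-root vertices with $p(v)<1/(16s)$. Then
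$$\mathbb E_\nu\big[\mathbf 1_{\mathcal C}(U)\,|U\cap B|\big]\le\frac u{16s}.$$
Suppose $B$ contained at least half of the non-root vertices. Hoeffding's inequality for sampling without replacement would give $\nu(|U\cap B|<u/4)\le\exp(-u/8)\le1/(2s)$. The expectation above would then be at least $u/(8s)$, a contradiction. So a given hub lies outside $B$ with probability at least $1/2$.

Condition on such a hub $v$, and write $p=p(v)$, so that $tp\ge2$. Let $Y$ count its groups that form a member of $\mathcal C$ together with $v$. Then $\mathbb EY=tp$. Two independently chosen groups are disjoint with probability at least $2/3$, so $\mathbb EY^2\le tp+\frac32(tp)^2$. Hence $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/2$.

Let $\tau$ count the blocks with $Y>0$. We have shown that $\mathbb E\tau\ge h/4$. If $T$ blocks $\mathcal C$, then $\tau\le h/8$.

We use the following case of McDiarmid's inequality [15]. Let $\tau\ge0$ be an integer function of a uniform permutation, with median $M$. Suppose that a transposition changes $\tau$ by at most $2$. Suppose also that whenever $\tau=j$, the values in at most $uj$ positions force $\tau\ge j$. Then, for an absolute constant $K_0$ and all $d>0$,
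$$\Pr(|\tau-M|\ge d)\le4\exp\Big(-\frac{d^2}{K_0u(M+d)}\Big).$$

Our $\tau$ satisfies these hypotheses and is at most $h$. With $d=h/32$, the bound is at most $p_0=4\exp(-\Omega(h/u))$, and $p_0<1/16$ when $c_0$ is small. If $M<5h/32$, then $\mathbb E\tau\le6h/32+hp_0<h/4$, which is false. So $M\ge5h/32$, and
$$\Pr(\tau\le h/8)\le4\exp\big(-\Omega(n/(su^2))\big).$$
This is at most (13) when $c_0$ is small. ∎

The last construction plays random paths against random bipartitions, following Karchmer and Wigderson [13].

**Lemma 7.** *If $m\ge1$ in (12), then CUT has an $(s,m)$-test.*

*Proof.* Call the two fixed vertices $v_0$ and $v_{u+1}$. Among the other vertices, choose disjoint layers $V_1,\dots,V_u$ of the same even size $N\ge n/(2u)$. The barriers are the paths $v_0v_1\cdots v_uv_{u+1}$ with $v_i\in V_i$, and $\nu$ is uniform on them.

Let $X$ consist of $v_0$ and an independent uniform half of each layer. Let $T$ be the cut defined by $X$. Let $H(T)$ consist of the edges of $T$ that lie on some path in $\mathcal U$, so that $h=(u-1)N^2/2+N$. A path that crosses the cut exactly once fits $T$.

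For (T2), choose uniformly $m$ internally disjoint paths whose internal vertices lie outside $X$. By symmetry within the layers, their law is uniform on all internally disjoint $m$-tuples. Since $mu/N\le1/(2s)$, (10) applies.

Fix $\mathcal C$ with $\nu(\mathcal C)\ge1/s$, and put $\gamma=1/(2su)$. For $1\le i<u$, call $(x,y)\in V_i\times V_{i+1}$ *good* if
$$\nu(\mathcal C\mid v_i=x,\ v_{i+1}=y)\ge\gamma,$$
and *bad* otherwise. Let $\beta_i$ be the fraction of bad pairs in $V_i\times V_{i+1}$.

The paths in $\mathcal C$ that use a bad pair have measure at most $u\gamma=1/(2s)$. So the paths that use no bad pair have measure at least $1/(2s)$. The pairs $(v_i,v_{i+1})$ with odd $i$ are independent, which gives $\exp(-\sum_{i\text{ odd}}\beta_i)\ge1/(2s)$. The same holds for even $i$. Thus
$$\sum_i\beta_i\le2\ln(2s)\le(u-1)/16.$$
For every $X$, the number of good pairs with $x\in X$ and $y\notin X$ is therefore at least $3(u-1)N^2/16>h/8$.

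Fix a good pair in $V_i\times V_{i+1}$. We try to extend it to a path in $\mathcal C$ with $v_j\in X$ for $j<i$ and $v_j\notin X$ for $j>i+1$. Expose $X$ in the other layers one at a time, choosing a vertex in each.

Suppose the conditional measure of $\mathcal C$ given the vertices chosen so far is $p\ge\gamma/u$. By averaging, at least $\gamma N/u$ vertices of the next layer keep this measure at least $p-\gamma/u$. The required half of the layer misses all of them with probability at most $2^{-\gamma N/u}$. After $u-2$ successful steps the measure is still positive, so the completed path lies in $\mathcal C$.

By a union bound, every good pair has such an extension, except with probability at most
$$u^2N^2\,2^{-\gamma N/u}\le n^2\,2^{-n/(4su^3)}.$$
This is at most (13) when $c_0$ is small. When all the extensions exist, every small $A$ omits some good edge $xy$ with $x\in X$ and $y\notin X$. Its extension meets $T$ only in $xy$, so it lies in $\mathcal C\cap G(T,A)$. Hence $T$ does not block $\mathcal C$. ∎

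To finish the proof of Theorem 2, note that $S\ge|E|\ge n$. We may assume $r\le n$, since otherwise both bounds are trivial. Take $s=\lceil2400r\rceil$, so that $\ell=2^{O(r)}$ and $u=O(\ln n)$.

If the relevant $m$ is zero, the claimed bound is at most $1$ for suitable $c$ and $C$, and it holds because $S\ge3$. Otherwise $s\le n\le S$, and Theorem 1 gives $S^2\ge sS\ge2^{m/s}$. Substituting $m$ from Lemma 5 or from (12) proves the theorem. ∎

**Corollary 1.** *Fix $0<\delta<1$ and let $n$ be large. The following hold for decision networks, for MDPs and for ICNNs of any depth.*

1. *At size at most $2^{n^{1-\delta}}$, the best approximation factor for MST is $\Theta(\log n)$. Polynomial size already attains this order.*
2. *At size at most $2^{n^{1-\delta}}$, the factor for ARB and CUT is $\Omega(n^{\delta/2}/\log^{5/2}n)$. At polynomial size it is $\Omega(\sqrt n/\log^3n)$.*
3. *A constant factor for any of the three problems requires size $2^{n/(\log n)^{O(1)}}$.*

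*Proof.* The lower bounds follow from Theorem 2 and Proposition 1. The upper bound in part 1 is the example of Section 3. For an ICNN, compute the distances in that example by the Bellman–Ford recursion. ∎

## 6 Conclusion:

A network with one automaton per vertex represents shortest paths exactly. For spanning trees, arborescences and cuts, even a constant-factor approximation needs $n^{1-o(1)}$ bits of state. Random activation, simultaneous activation and feedback do not remove this requirement. For spanning trees, the $O(n)$ bits of activity levels kept by an eDLA are thus within a logarithmic factor of the least state that any constant-factor network must have. The same bounds show that imposing input convexity on a neural network is very costly for these problems, even when only a coarse approximation is wanted.

The approximation factor for spanning trees is determined up to a constant. For arborescences and cuts we do not prove matching upper bounds. At polynomial size, the factor for arborescences lies between $\Omega(\sqrt n/\log^3n)$ and $n-1$, the latter obtained by adding the distances from the root. Closing this gap, and finding the best factor for cuts, remain open.
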